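\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{main}{Main Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{keyLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\spt}{spt}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\partial_x}
\newcommand{\dt}{\partial_t}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\Uad}{\mathscr{U}_{\mathrm{ad}}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\sL}{\mathsf{L}}
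\newcommand{\sK}{\mathsf{K}}

\begin{document}

\begin{center}
\textbf{\Large MEASURE MULTIPLIERS AND THE SHARP\\ REGULARIZATION RATE IN THE CONTROL OF\\ 1D KWC SYSTEMS WITH DYNAMIC\\[0.7ex] BOUNDARY CONDITIONS}\footnote{AMS Subject Classification: 35K67, 35K61, 49K20, 49K40, 74N05.\\ Keywords: KWC system, singular diffusion, facet, optimality condition, Radon measure, convergence rate.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
We study the optimal control of the one-dimensional Kobayashi--Warren--Carter system with dynamic boundary conditions and a fixed relaxation constant $\nu>0$. For the singular problem, Kubota, Nakayashiki and Shirakawa found that some optimal control satisfies an adjoint system containing an unidentified function and an unidentified distribution. We identify both terms, for every locally optimal control, and we allow time-independent convex control constraints. The distribution is the spatial derivative of a finite Radon measure supported on the facets of the optimal state. We also obtain complementarity conditions and an identity for the Hamiltonian. An example with smooth data shows that the measure can be forced to charge a single instant of time. The main tool is an $L^1$-bound for the flux of a linear parabolic equation that is independent of the size of the diffusion coefficient. Its dual form shows that the regularized states, in the maximum norm, and the optimal values converge with order $\eps^{2/3}$. For the states this order is optimal.

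\section*{Introduction}

Fix $0<T<\infty$, and put $\Omega:=(0,1)$, $\Gamma:=\{0,1\}$, $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. For $0\le\eps\le1$, let $f_\eps(\xi):=\sqrt{\eps^2+\xi^2}$. The state $w=[\eta,\eta_\Gamma,\theta]$ and the control $\fu=[u,u_\Gamma,v]$ are related by the following system.
\begin{description}
\item[\textmd{(S)$_\eps$}] Find $w$, with a prescribed initial value $w(0)=w_0$, such that
\[
\begin{cases}
\dt\eta-\dx^2\eta+g(\eta)+\alpha'(\eta)f_\eps(\dx\theta)=Lu &\text{in }Q,\\
\dt\eta_\Gamma+(-1)^{\ell-1}\dx\eta=L_\Gamma u_\Gamma,\quad \eta=\eta_\Gamma &\text{at }(t,\ell)\in\Sigma,\\
\alpha_0(t,x)\dt\theta-\dx\bigl(\alpha(\eta)\,\partial f_\eps(\dx\theta)+\nu^2\dx\theta\bigr)\ni Mv &\text{in }Q,\\
\theta=0&\text{on }\Sigma.
\end{cases}
\]
\item[\textmd{(OP)$_\eps$}] Among the admissible controls, minimize
\begin{align*}
\mathcal J_\eps(\fu):={}&\frac12\int_Q\bigl(K|\eta-\eta_{\rm ad}|^2+\Lambda|\theta-\theta_{\rm ad}|^2+L|u|^2+M|v|^2\bigr)\,dx\,dt\\
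&+\frac12\sum_{\ell\in\Gamma}\int_0^T\bigl(K_\Gamma|\eta_\Gamma-\eta_{\Gamma,\rm ad}|^2+L_\Gamma|u_\Gamma|^2\bigr)(t,\ell)\,dt.
\end{align*}
\end{description}
The system comes from the grain boundary model of Kobayashi, Warren and Carter \cite{KWC}, in which $\eta$ measures the degree of crystalline order and $\theta$ is the angle of the lattice. The case of physical interest is $\eps=0$. There $\partial f_0=\Sgn$ is set-valued, and $\theta$ develops \emph{facets}, that is, regions in which $\dx\theta=0$. The weights in $\mathcal J_\eps$ are nonnegative, so control by temperature alone ($M=0$) is included.

Kubota, Nakayashiki and Shirakawa \cite{KNS} proved that (S)$_\eps$ is well posed and that (OP)$_\eps$ is solvable, and they showed convergence as $\eps\downarrow0$, without a rate. Their final result \cite[Main Theorem 3 (III-B)]{KNS} says that \emph{at least one} optimal control of the unconstrained problem (OP)$_0$ satisfies a limiting adjoint system. Besides the adjoint state $[p^\circ,p_\Gamma^\circ,z^\circ]$, this system contains a function $\xi^\circ\in L^2(Q)$ and a distribution $\zeta^\circ$, which arise as the weak limits
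\[
\alpha'(\eta_\eps)f_\eps'(\dx\theta_\eps)\dx z_\eps\ \rightharpoonup\ \xi^\circ,\qquad
-\dx\bigl(\alpha(\eta_\eps)f_\eps''(\dx\theta_\eps)\dx z_\eps\bigr)\ \rightharpoonup\ \zeta^\circ .
\]
No further condition is placed on them. In particular, the equation for $z^\circ$ can be read as the definition of $\zeta^\circ$.

Limiting systems with such a distribution have been obtained for singular Allen--Cahn equations \cite{OSY}, for KWC systems with other boundary conditions and in higher dimensions \cite{AKSY1,AKSY2}, and for pseudo-parabolic KWC systems \cite{AMS}. The closest work on the structure of $\zeta^\circ$ is that of Kubota \cite{Kub}. He formulates the expectation that $\zeta^\circ$ lives on the facets, and confirms it for a \emph{time-discrete} scalar equation. We do not know of a corresponding result for the time-continuous KWC system. We therefore address two issues:
\begin{itemize}
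\item[$\sharp\,1)$] the speed at which (S)$_\eps$ and (OP)$_\eps$ approach their singular limits;
\item[$\sharp\,2)$] the nature of $\xi^\circ$ and $\zeta^\circ$, and the class of controls for which the limiting system holds.
\end{itemize}
We work under the hypotheses of \cite{KNS}, and we also allow the control to be confined at each time to a fixed closed convex set. The results are as follows.
\begin{description}
\item[Main Theorem 1.] The states, in the maximum norm, and the optimal values converge with order $\eps^{2/3}$. If the forcing is bounded in time with values in $L^2$, then $\dx\theta$ is equicontinuous away from $t=0$, uniformly in $\eps$.
\item[Main Theorem 2.] \emph{Every} local minimizer of (OP)$_0$ satisfies the adjoint system with
\[
\xi^\circ=\alpha'(\eta^\circ)\varpi^\circ\dx z^\circ,\qquad \zeta^\circ=-\dx m^\circ .
\]
Here $\varpi^\circ\in\Sgn(\dx\theta^\circ)$ is a selection that solves the state equation, and $m^\circ$ is a \emph{finite Radon measure supported on the facets}. Complementarity conditions and an identity for the Hamiltonian also hold.
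\item[Main Theorem 3.] In examples with smooth data, the order $\eps^{2/3}$ for the states is attained, and $m^\circ$ cannot be chosen in $L^1(Q)$.
\end{description}

The energy method bounds the flux $f_\eps''(\dx\theta_\eps)\dx z_\eps$ only by $O(\eps^{-1/2})$ in $L^2(Q)$, and for the states it gives the classical order $\eps^{1/2}$ (cf.\ \cite{GLT}). Both limitations are overcome by Key-Lemma \ref{key}. We prove that lemma by applying Kruzhkov's doubling of the space variable \cite{Kru,AC} to the time-integral of the flux. The exponent $2/3$ is that of the pointwise discrepancy between the regularized and singular constitutive laws at the yield value. Comparisons of that kind are familiar for Bingham fluids \cite{FN}; our point is that nothing is lost in the coupled evolution with merely square-integrable forcing. Continuity of the gradient for parabolic equations involving the one-Laplacian has been studied in \cite{Tsu}. We need a version that is uniform in $\eps$ and covers the weight $\alpha(\eta)$, and we derive it from Brezis' smoothing estimate \cite{Bre}. Selecting a given minimizer by a penalty term goes back to Barbu \cite{Bar}, and varying the time scale is the classical way to obtain an identity for the Hamiltonian.

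Section 1 fixes the notation and hypotheses, and Section 2 contains the auxiliary results. The Main Theorems are stated in Section 3 and proved in Sections 4--6.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Function spaces.}}}
We write $|\cdot|_X$ and $(\cdot,\cdot)_X$ for the norm and inner product of a space $X$, and set
\begin{gather*}
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H^1_0(\Omega),\quad \X:=H\times\mathbb R^2,\quad \Y:=\X\times H,\\
\W:=\{\bm\varphi=[\varphi,\varphi_\Gamma]\in V\times\mathbb R^2\mid \varphi_{|_\Gamma}=\varphi_\Gamma\}.
\end{gather*}
The spaces $\sH,\sV,\sV_0,\sY$ consist of the $L^2$-functions on $(0,T)$ with values in $H,V,V_0,\Y$, respectively. Bold letters denote pairs such as $\bm\eta=[\eta,\eta_\Gamma]$. An element of $\sY$ is written as $\ff=[\ff_1,\ff_2]$, with $\ff_1\in L^2(0,T;\X)$ and $\ff_2\in\sH$. A prime on a function of time denotes $\dt$. From $|y|_{L^\infty(\Omega)}^2\le C|y|_H|y|_V$ one obtains
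\begin{equation}\label{L6}
|y|_{L^6(Q)}\le C\bigl(|y|_{L^\infty(0,T;H)}+|\dx y|_{\sH}\bigr).
\end{equation}

\noindent\underline{\textbf{\textit{Hypotheses.}}}
Let $\sK:=\mathrm{diag}(K,K_\Gamma,\Lambda)$ and $\sL:=\mathrm{diag}(L,L_\Gamma,M)$, acting on $\Y$. A component of the control with weight zero enters neither (S)$_\eps$ nor $\mathcal J_\eps$, and we set it equal to zero. Controls then take values in $\mathbb U:=\sL\Y$, on which $(\sL\,\cdot,\cdot)_\Y$ is an equivalent inner product. The following conditions are in force throughout.
\begin{itemize}
\item[(A0)] $\nu>0$, all six weights are nonnegative, $w_0\in\W\times V_0$, and $w_{\rm ad}=[\eta_{\rm ad},\eta_{\Gamma,\rm ad},\theta_{\rm ad}]\in\sY$.
\item[(A1)] $\alpha_0\in W^{1,\infty}(Q)$. The function $\alpha\in C^2(\mathbb R)$ is convex, $\alpha'(0)=0$, and $\alpha$ and $\alpha\alpha'$ are Lipschitz. Moreover $\alpha,\alpha_0\ge\delta_*$ for some $\delta_*\in(0,1)$.
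\item[(A2)] $g\in C^1(\mathbb R)$ is Lipschitz and has a primitive $G\ge0$.
\item[(A3)] $\mathbb U_{\rm ad}\subset\mathbb U$ is nonempty, closed and convex. The set of admissible controls is $\Uad:=\{\fu\in\sY\mid \fu(t)\in\mathbb U_{\rm ad}\text{ for a.e. }t\}$.
\end{itemize}
Conditions (A0)--(A2) are those of \cite{KNS}, where $\mathbb U_{\rm ad}=\mathbb U$. Note that $\alpha''$ is bounded, because $0\le\delta_*\alpha''\le(\alpha\alpha')'$. The letter $C$ denotes constants that depend on these data and on a bound for the forcing in $\sY$, but never on $\eps\in[0,1]$.
\medskip

\noindent\underline{\textbf{\textit{The regularization.}}}
For $\eps>0$ we have $|f_\eps'|\le1$, $|\partial_\eps f_\eps|\le1$, and
\begin{equation}\label{feps}
f_\eps''=\frac{\eps^2}{f_\eps^3}=\frac{(1-|f_\eps'|^2)^{3/2}}{\eps},\qquad
|\partial_\eps f_\eps'|\le\frac{\eps}{f_\eps^2}=\eps^{-1/3}(f_\eps'')^{2/3}\le\eps^{-1/3}(1+f_\eps'').
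\end{equation}

\section{Auxiliary results}

\subsection{The state-system}

We replace $\sL\fu$ by a general forcing $\ff\in\sY$. A \emph{solution} of (S)$_\eps$ is a function $w\in W^{1,2}(0,T;\Y)\cap L^\infty(0,T;\W\times V_0)$ with $w(0)=w_0$ such that, for a.e.\ $t$ and all $\bm\varphi\in\W$,
\begin{gather}
(\dt\bm\eta,\bm\varphi)_\X+(\dx\eta,\dx\varphi)_H+\bigl(g(\eta)+\alpha'(\eta)f_\eps(\dx\theta),\varphi\bigr)_H=(\ff_1,\bm\varphi)_\X,\notag\\
\alpha_0\dt\theta-\dx\sigma=\ff_2,\qquad \sigma=\alpha(\eta)\varpi+\nu^2\dx\theta,\qquad \varpi\in\partial f_\eps(\dx\theta)\ \text{ a.e. in }\Omega.\label{flux}
\end{gather}
By the chain rule for subdifferentials, \eqref{flux} is equivalent to the variational inequality used in \cite{KNS}. Put $\mathcal A(t)w:=[\bm\eta,\alpha_0(t)\theta]$, $\mathcal G(w):=[g(\eta)-\eta-\nu^{-2}\alpha(\eta)\alpha'(\eta),0,0]$, and
\begin{align*}
\Phi_\eps(w)&:=\frac12|\eta|_V^2+\frac12\int_\Omega\bigl(\nu f_\eps(\dx\theta)+\nu^{-1}\alpha(\eta)\bigr)^2dx,\\
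\mathcal E_\eps(w)&:=\int_\Omega\Bigl(\frac12|\dx\eta|^2+G(\eta)+\alpha(\eta)f_\eps(\dx\theta)+\frac{\nu^2}2|\dx\theta|^2\Bigr)dx .
\end{align*}
Extended by $+\infty$ outside $\W\times V_0$, the functional $\Phi_\eps$ is convex and lower semicontinuous on $\Y$. By (A1), it is minimal at $0$. The last component of any element of $\partial\Phi_\eps(w)$ has the form $-\dx\sigma$, with $\sigma$ as in \eqref{flux}.

\begin{proposition}[{\cite[Main Theorem 1, Proposition 1, Section 4]{KNS}}]\label{state}
For $\eps\in[0,1]$ and $\ff\in\sY$ there is a unique solution $w=\mathcal S_\eps(\ff)$. It is characterized by $w(0)=w_0$ and
\begin{equation}\label{evol}
\mathcal A(t)w'(t)+\partial\Phi_\eps(w(t))+\mathcal G(w(t))\ni\ff(t)\quad\text{for a.e. }t,
\end{equation}
and it satisfies
\begin{equation}\label{energy}
\int_0^t(\mathcal Aw',w')_\Y\,ds+\mathcal E_\eps(w(t))=\mathcal E_\eps(w_0)+\int_0^t(\ff,w')_\Y\,ds,\qquad 0\le t\le T.
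\end{equation}
If $\eps_n\to\eps$ and $\ff_n\to\ff$ weakly in $\sY$, then $\mathcal S_{\eps_n}(\ff_n)\to\mathcal S_\eps(\ff)$ uniformly on $\overline Q$, strongly in $L^2(0,T;\W\times V_0)$, and weakly in $W^{1,2}(0,T;\Y)$.
\end{proposition}

By the direct method, (OP)$_\eps$ therefore has a minimizer. Moreover, \eqref{energy} gives
\begin{equation}\label{apriori}
|w'|_\sY+\sup_{0\le t\le T}|w(t)|_{\W\times V_0}\le C.
\end{equation}
The next lemma is a weighted form of the $H^2$-regularity in \cite[Key-Theorem]{Kub}.

\begin{lemma}\label{H2}
Let $\eta\in V$, $\theta\in V_0$ and $\varpi\in\partial f_\eps(\dx\theta)$ a.e., and suppose $\sigma:=\alpha(\eta)\varpi+\nu^2\dx\theta\in V$. Then $\dx\theta,\varpi\in V$, and $|\dx^2\theta|_H+|\dx\varpi|_H\le C(|\dx\sigma|_H+|\dx\eta|_H)$.
\end{lemma}
\begin{proof}
Write $[\,\cdot\,]$ for the increment from $x$ to $y$. For a.e.\ $x,y$,
\[
\nu^2[\dx\theta]+\alpha(\eta(y))[\varpi]=[\sigma]-\varpi(x)[\alpha(\eta)].
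\]
The two terms on the left cannot have opposite signs, since $\partial f_\eps$ is monotone. Hence $\nu^2|[\dx\theta]|+\delta_*|[\varpi]|\le|[\sigma]|+C|[\eta]|$. The claim follows by taking difference quotients.
\end{proof}

\subsection{The linearized system}

Consider the following linear problem with zero initial data, where $\bm\varphi$ ranges over $\W$:
\[
\text{(P)}\quad
\begin{cases}
(\dt\bm p,\bm\varphi)_\X+(\dx p,\dx\varphi)_H+(\mu p+\omega\dx z,\varphi)_H=(\bm h,\bm\varphi)_\X,\\
a\dt z+bz-\dx\bigl((A+\nu^2)\dx z+\omega p\bigr)=k\quad\text{in }V_0^*.
\end{cases}
\]

\begin{proposition}[{\cite[Theorems 2.1--2.3]{KNS}}]\label{linear}
Let $a\in W^{1,\infty}(Q)$ with $\inf a>0$, let $b,\omega,A\in L^\infty(Q)$ with $A\ge0$, and let $\mu\in L^\infty(0,T;H)$. For $\bm h\in L^2(0,T;\X)$ and $k\in\sV_0^*$, problem {\rm(P)} has a unique solution with $\bm p\in W^{1,2}(0,T;\X)\cap L^\infty(0,T;\W)$ and $z\in W^{1,2}(0,T;V_0^*)\cap\sV_0$. It satisfies
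\[
|\dt\bm p|_{L^2(0,T;\X)}+|\bm p|_{L^\infty(0,T;\W)}+|z|_{L^\infty(0,T;H)}+|z|_{\sV_0}\le c\bigl(|\bm h|_{L^2(0,T;\X)}+|k|_{\sV_0^*}\bigr),
\]
where $c$ depends only on $T$, $\nu$, $\inf a$, and bounds for the above norms of $a,b,\mu,\omega$.

The solutions converge in $\sY$ along any sequence of such data, with limit in the same class, for which $a,\dt a,\dx a,b,\omega,A$ converge boundedly a.e., $\mu$ is bounded in $L^\infty(0,T;H)$ and converges in $H$ for a.e.\ $t$, and $[\bm h,k]$ converges weakly.
\end{proposition}

Given $\eps>0$ and $w=\mathcal S_\eps(\ff)$, let $\mathcal P:[\bm h,k]\mapsto[\bm p,z]$ be the solution operator of (P) with $a=\alpha_0$, $b=0$ and
\begin{equation}\label{coef}
\mu=g'(\eta)+\alpha''(\eta)f_\eps(\dx\theta),\qquad\omega=\alpha'(\eta)f_\eps'(\dx\theta),\qquad A=\alpha(\eta)f_\eps''(\dx\theta).
\end{equation}
From \eqref{apriori}, and Lemma \ref{H2} with $\dx\sigma=\alpha_0\dt\theta-\ff_2$, we obtain
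\begin{equation}\label{coefbound}
|\mu|_{L^\infty(0,T;H)}+|\omega|_{L^\infty(Q)}+|f_\eps'(\dx\theta)|_\sV+|\omega|_\sV\le C.
\end{equation}
The bound for $\omega$ in $\sV$ is what will allow us to handle the coupling. Integration by parts in time shows that the adjoint of $\mathcal P$ in $\sY$ maps $\fg$ to the solution $q=[\bm p,z]$ of
\begin{equation}\label{adj}
\begin{cases}
-(\dt\bm p,\bm\varphi)_\X+(\dx p,\dx\varphi)_H+(\mu p+\omega\dx z,\varphi)_H=(\fg_1,\bm\varphi)_\X,\quad\bm\varphi\in\W,\\
-\dt(\alpha_0z)-\dx\bigl((A+\nu^2)\dx z+\omega p\bigr)=\fg_2,\qquad q(T)=0.
\end{cases}
\end{equation}
After reversal of time, this is again a problem of type (P).

\begin{lemma}\label{diff}
Let $\eps\in(0,1)$, $\kappa\in\{0,1\}$, $0\ne s_n\to0$, and $\fh_n\to\fh$ weakly in $\sY$. Put $w:=\mathcal S_\eps(\ff)$ and $w_n:=\mathcal S_{\eps+\kappa s_n}(\ff+s_n\fh_n)$. Then $(w_n-w)/s_n\to\mathcal P(\fh+\kappa\mathfrak r)$ in $\sY$, where
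\[
\mathfrak r:=\bigl[-\alpha'(\eta)(\partial_\eps f_\eps)(\dx\theta),\ 0,\ \dx\bigl(\alpha(\eta)(\partial_\eps f_\eps')(\dx\theta)\bigr)\bigr].
\]
\end{lemma}
\begin{proof}
Subtract the equations, and apply the fundamental theorem of calculus along the segment from $(\eps,\eta,\dx\theta)$ to $(\eps+\kappa s_n,\eta_n,\dx\theta_n)$. The quotient solves (P) with forcing $\fh_n+\kappa\mathfrak r_n$, where the coefficients and $\mathfrak r_n$ are the averages of the expressions in \eqref{coef} and in $\mathfrak r$ over that segment. By Proposition \ref{state}, $\eta_n\to\eta$ uniformly. Also, every subsequence has a further subsequence along which $\dx\theta_n\to\dx\theta$ a.e.\ in $Q$, and in $H$ for a.e.\ $t$. Since $\eps>0$, the convergence statement of Proposition \ref{linear} applies along it.
\end{proof}

\subsection{Estimates independent of the size of the diffusion coefficient}

In this subsection $D\in L^\infty(Q)$ is any function with $D\ge\nu^2$. None of the constants depends on $D$.

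\begin{keyLem}\label{key}
Let $e\in L^\infty(Q)$, and let $\gamma\in W^{1,2}(0,T;V_0^*)\cap\sV_0$ solve
\begin{equation}\label{keyeq}
\dt(\alpha_0\gamma)=\dx\bigl(D(\dx\gamma+e)\bigr),\qquad\gamma(0)=0.
\end{equation}
Then $|\gamma|_{L^\infty(Q)}\le C_*|e|_{L^\infty(Q)}$, where
\[
C_*:=2\delta_*^{-1}|\alpha_0|_{L^\infty(Q)}\exp(2\beta),\qquad \beta:=\delta_*^{-1}|\dx\alpha_0|_{L^\infty(Q)}.
\]
\end{keyLem}
\begin{proof}
By mollification and Proposition \ref{linear}, we may assume that $D$ is smooth on $\overline Q$, that $e\in C_c^\infty(Q)$, and that $\alpha_0$ is replaced by a smooth function $a$ with $\delta_*\le a\le|\alpha_0|_{L^\infty(Q)}$ and $|\dx a|\le\beta a$. All compatibility conditions then hold, so $\gamma$ is smooth on $\overline Q$ \cite[Chapter IV, Theorem 5.2]{LSU}. Define
\[
U(t,x):=\int_0^t\bigl(D(\dx\gamma+e)\bigr)(s,x)\,ds.
\]
Then $\dx U=a\gamma$. Consequently $\dx U=0$ on $\Gamma$, $U(0,\cdot)=0$, and
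\begin{equation}\label{Ueq}
\frac aD\,\dt U=\dx^2U-\frac{\dx a}{a}\,\dx U+ae.
\end{equation}
Take $N>|\alpha_0|_{L^\infty(Q)}|e|_{L^\infty(Q)}$, and define $\varrho$ on $[0,1]$ by $\varrho(0)=0$ and $\varrho'(r)=N\int_0^{2-r}\exp(\beta s)\,ds$. Then $\varrho'>0$ and $\varrho''+\beta\varrho'+N=0$. We claim that
\[
\Psi(t,x,y):=U(t,y)-U(t,x)-\varrho(y-x)\le0\qquad\text{for }0\le t\le T,\ \ 0\le x\le y\le1.
\]
Suppose that $\Psi$ has a positive maximum at $(t,x,y)$. Then $t>0$ and $x<y$. If $y=1$, then $\partial_y\Psi=-\varrho'<0$ there, and if $x=0$, then $\dx\Psi=\varrho'>0$ there. Both are impossible at a maximum, so $0<x<y<1$. With $\varrho',\varrho''$ evaluated at $y-x$, we thus have
\[
\dx U(t,x)=\dx U(t,y)=\varrho',\qquad\dx^2U(t,y)\le\varrho'',\qquad\dx^2U(t,x)\ge-\varrho''.
\]
The right side of \eqref{Ueq} is therefore less than $\varrho''+\beta\varrho'+N=0$ at $(t,y)$, and greater than $-\varrho''-\beta\varrho'-N=0$ at $(t,x)$. Since $a/D>0$, we get $\dt U(t,y)<0<\dt U(t,x)$. This contradicts $\dt\Psi\ge0$ and proves the claim.

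Dividing by $y-x$ and letting $y\downarrow x$, we find $a\gamma\le\varrho'(0)\le2N\exp(2\beta)$. Replacing $e$ by $-e$ gives the lower bound.
\end{proof}

\begin{corollary}\label{L1}
Let $z\in W^{1,2}(0,T;V_0^*)\cap\sV_0$ satisfy $-\alpha_0\dt z-\dx(D\dx z)=r\in\sH$ and $z(T)=0$. Then $|D\dx z|_{L^1(Q)}\le C_*|r|_{L^1(Q)}$.
\end{corollary}
\begin{proof}
Solve \eqref{keyeq} with $e:=-\operatorname{sign}(\dx z)$. Testing each equation with the solution of the other gives $\int_QD|\dx z|=-(De,\dx z)_\sH=(r,\gamma)_\sH\le C_*|r|_{L^1(Q)}$.
\end{proof}

We also need a standard truncation estimate. We include the proof to show that $D$ enters only through its lower bound.

\begin{lemma}\label{trunc}
Let $F_0\in\sH$ and $F_1\in L^6(Q)$. Let $y$ have zero initial data and the regularity in Proposition \ref{linear}, and suppose that either
\begin{itemize}
\item[\rm(i)] $(\dt\bm y,\bm\varphi)_\X+(\dx y,\dx\varphi)_H=(F_0,\varphi)_H+(F_1,\dx\varphi)_H$ for all $\bm\varphi\in\W$, or
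\item[\rm(ii)] $y\in\sV_0$ and $\alpha_0\dt y-\dx(D\dx y)=F_0-\dx F_1$.
\end{itemize}
Then $|y|_{L^\infty(Q)}\le C(|F_0|_\sH+|F_1|_{L^6(Q)})$.
\end{lemma}
\begin{proof}
Assume $|F_0|_\sH+|F_1|_{L^6(Q)}\le1$. For $k\ge0$, let $y_k:=(y-k)^+$ and let $\lambda(k)$ be the measure of $\{y>k\}$. Test with $y_k$, together with its trace in case (i). The inequalities of Young, Gronwall and H\"older, and \eqref{L6}, give
\[
|y_k|_{L^6(Q)}^2\le C\int_{\{y>k\}}\bigl(|F_0|y_k+|F_1|^2\bigr)\le C\bigl(|y_k|_{L^6(Q)}\lambda(k)^{1/3}+\lambda(k)^{2/3}\bigr).
\]
Hence $(l-k)^6\lambda(l)\le C\lambda(k)^2$ for $l>k\ge0$. Since $\lambda(0)\le T$, Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS} yields $y\le C$. The same argument applies to $-y$.
\end{proof}

\section{Main Theorems}

\begin{main}\label{M1}
Assume {\rm(A0)--(A3)}, and let $R>0$ and $\eps,\tilde\eps\in[0,1]$. The constants below do not depend on $\eps$ or $\tilde\eps$.
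\begin{itemize}
\item[\rm(I-A)] If $|\ff|_\sY\le R$, then $w=\mathcal S_\eps(\ff)$ and $\tilde w=\mathcal S_{\tilde\eps}(\ff)$ satisfy
\[
|\eta-\tilde\eta|_{C(\overline Q)}+|\theta-\tilde\theta|_{C(\overline Q)}\le C_R\,|\eps^{2/3}-\tilde\eps^{2/3}|.
\]
\item[\rm(I-B)] $\bigl|\min_{\Uad}\mathcal J_\eps-\min_{\Uad}\mathcal J_{\tilde\eps}\bigr|\le C\,|\eps^{2/3}-\tilde\eps^{2/3}|$.
\item[\rm(I-C)] If $|\ff|_{L^\infty(0,T;\Y)}\le R$, $0<\tau<T$ and $0<s<2$, then the last component of $\mathcal S_\eps(\ff)$ satisfies $\sup_{\tau\le t\le T}|\theta(t)|_{H^s(\Omega)}\le C_{R,\tau,s}$. For fixed $R$ and $\tau$, these functions $\theta$ form a relatively compact subset of $C([\tau,T];C^1(\overline\Omega))$.
\end{itemize}
\end{main}

Put $Q_*:=(0,T]\times\overline\Omega$, and let $\mathscr T$ be the set of all $\psi\in C^1(\overline Q)$ that vanish on $\Sigma$ and at $t=0$.

\begin{main}\label{M2}
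Assume {\rm(A0)--(A3)}. Let $\fu^\circ$ be any local minimizer of $\mathcal J_0$ on $\Uad$, with respect to the norm of $\sY$. Put $w^\circ:=\mathcal S_0(\sL\fu^\circ)$ and $\fg^\circ:=\sK(w^\circ-w_{\rm ad})$. Then $\fu^\circ\in L^\infty(0,T;\Y)$ and $\dx\theta^\circ\in C(Q_*)$, so the facet set
\[
\mathcal F:=\{(t,x)\in Q_*\mid\dx\theta^\circ(t,x)=0\}
\]
is closed in $Q_*$. Moreover, there exist
\begin{itemize}
\item a function $\varpi^\circ\in\sV$ with $\varpi^\circ\in\Sgn(\dx\theta^\circ)$ a.e., for which $w^\circ$ satisfies \eqref{flux} with $\ff_2=Mv^\circ$;
\item an adjoint state $q^\circ=[\bm p^\circ,z^\circ]$ with $\bm p^\circ\in W^{1,2}(0,T;\X)\cap L^\infty(0,T;\W)$, $\bm p^\circ(T)=0$, and $z^\circ\in L^\infty(0,T;H)\cap\sV_0$;
\item a finite signed Radon measure $m^\circ$ on $Q_*$;
\end{itemize}
such that the following hold, with $\omega^\circ:=\alpha'(\eta^\circ)\varpi^\circ$ and $\mu^\circ:=g'(\eta^\circ)+\alpha''(\eta^\circ)|\dx\theta^\circ|$.
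\begin{itemize}
\item[\rm(II-A)] (Optimality system.) For all $\fu\in\Uad$, $\bm\varphi\in\W$, $\psi\in\mathscr T$, and a.e.\ $t$,
\begin{gather}
\bigl(\sL(\fu^\circ+q^\circ),\fu-\fu^\circ\bigr)_\sY\ge0,\label{O1}\\
-(\dt\bm p^\circ,\bm\varphi)_\X+(\dx p^\circ,\dx\varphi)_H+(\mu^\circ p^\circ+\omega^\circ\dx z^\circ,\varphi)_H=(\fg_1^\circ,\bm\varphi)_\X,\label{O2}\\
(\alpha_0z^\circ,\dt\psi)_\sH+(\nu^2\dx z^\circ+\omega^\circ p^\circ,\dx\psi)_\sH+\int_{Q_*}\dx\psi\,dm^\circ=(\fg_2^\circ,\psi)_\sH.\label{O3}
\end{gather}
\item[\rm(II-B)] (Complementarity.) We have
\begin{equation}\label{O4}
\spt m^\circ\subset\mathcal F,\qquad\dx z^\circ=0\ \text{ a.e. on }\{|\varpi^\circ|<1\},
\end{equation}
and, for all nonnegative $\phi\in C^1([0,T])$ with $\phi(0)=0$,
\begin{equation}\label{O5}
\frac12\int_Q(\phi'\alpha_0-\phi\,\dt\alpha_0)|z^\circ|^2+\int_Q\phi\,(\nu^2\dx z^\circ+\omega^\circ p^\circ)\dx z^\circ\le\int_Q\phi\,\fg_2^\circ z^\circ.
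\end{equation}
\item[\rm(II-C)] (Hamiltonian.) The function $\mathsf H:=(q^\circ,\mathcal A\dt w^\circ)_\Y+\frac12(\sL\fu^\circ,\fu^\circ)_\Y$ belongs to $W^{1,1}(0,T)$, and
\begin{equation}\label{O6}
\mathsf H'=-(\fg^\circ,\dt w^\circ)_\Y-(z^\circ\dt\alpha_0,\dt\theta^\circ)_H.
\end{equation}
\end{itemize}
\end{main}

\begin{remark}
If $\mathbb U_{\rm ad}=\mathbb U$, then \eqref{O1} reads $\sL(\fu^\circ+q^\circ)=0$. In that case (II-A) contains \cite[Main Theorem 3 (III-B)]{KNS}, with
\[
\nu^\circ=\varpi^\circ,\qquad\xi^\circ=\omega^\circ\dx z^\circ,\qquad\langle\zeta^\circ,\psi\rangle=\int_{Q_*}\dx\psi\,dm^\circ.
\]
(As printed, the adjoint equation of \cite{KNS} has the term $\alpha'(\eta^\circ)\xi^\circ$; in that normalization $\xi^\circ=\varpi^\circ\dx z^\circ$.) By \eqref{O3}, this $\zeta^\circ$ extends by density to the test space $\{\psi\in W^{1,2}(0,T;H)\cap\sV_0\mid\psi(0)=0\}$ used there. Inequality \eqref{O5} is the weak form of the sign condition ``$m^\circ\,\dx z^\circ\ge0$''. We do not claim that the multipliers are unique, or that the system is equivalent to nonnegativity of all directional derivatives of $\mathcal J_0$.
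\end{remark}

\begin{corollary}\label{jump}
At every $t\in(0,T)$, the function $z^\circ$ has essential one-sided limits $z^\circ(t\pm)$ in the weak topology of $H$, and
\begin{equation}\label{jumpeq}
\bigl(\alpha_0(t)(z^\circ(t+)-z^\circ(t-)),\psi\bigr)_H=\int_{\{t\}\times\overline\Omega}\dx\psi\,dm^\circ\qquad\text{for }\psi\in C^1(\overline\Omega)\cap V_0.
\end{equation}
In particular, the jump vanishes a.e.\ outside the facets at time $t$.
\end{corollary}

\begin{main}\label{M3}
Let $\alpha\equiv\alpha_0\equiv1$, $\nu=1$, $g\equiv0$, $w_0=0$, $K=K_\Gamma=L=L_\Gamma=0$, $\Lambda=M=1$, and $\mathbb U_{\rm ad}=\mathbb U$.
\begin{itemize}
\item[\rm(III-A)] For every $T>0$ there are a time-independent control $v\in C^\infty(\overline\Omega)$, a function $\Theta\in C^\infty(\overline Q)$ and a constant $c>0$ such that the solutions $\theta^\eps$ of {\rm(S)}$_\eps$ satisfy $(\theta^\eps-\theta^0,\Theta)_\sH\ge c\,\eps^{2/3}$ for all small $\eps>0$.
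\item[\rm(III-B)] There are $T>0$ and $\theta_{\rm ad}\in C_c^\infty(Q)$ with the following property. For each global minimizer of {\rm(OP)}$_0$ there is a time $t_0\in(0,T)$ such that all multipliers satisfying {\rm(II-A)} have
\[
z^\circ(t_0+)\ne z^\circ(t_0-)\qquad\text{and}\qquad|m^\circ|(\{t_0\}\times\overline\Omega)>0.
\]
\end{itemize}
\end{main}

\begin{remark}
By (III-A), the exponent in (I-A) cannot be raised, even if the maximum norm is replaced by that of $L^1(Q)$. Taking $\theta_{\rm ad}=-\Theta$ shows the same for $\mathcal J_\eps(\fu)-\mathcal J_0(\fu)$ at a fixed control. We do not know whether (I-B) is sharp for the unconstrained problem.
\end{remark}

\section{Proof of Main Theorem \ref{M1}}

\paragraph{Proof of (I-A).}
Fix $\ff$ and $\eps\in(0,1)$. By Lemma \ref{diff}, the map $\eps\mapsto\mathcal S_\eps(\ff)\in\sY$ is differentiable, with derivative $[\bm\chi,\gamma]:=\mathcal P\mathfrak r$. We shall show that
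\begin{equation}\label{derbound}
|\chi|_{L^\infty(Q)}+|\gamma|_{L^\infty(Q)}\le C\eps^{-1/3}.
\end{equation}
With the coefficients \eqref{coef}, put
\[
D:=A+\nu^2,\qquad h:=-\alpha'(\eta)(\partial_\eps f_\eps)(\dx\theta),\qquad e:=D^{-1}\alpha(\eta)(\partial_\eps f_\eps')(\dx\theta).
\]
Then $\mathfrak r=[h,0,\dx(De)]$. By \eqref{feps} and \eqref{apriori}, $|h|\le C$ and $|e|\le C\eps^{-1/3}$. Let $\gamma_1$ solve \eqref{keyeq} with these $D$ and $e$. Key-Lemma \ref{key} gives
\begin{equation}\label{g1}
|\gamma_1|_{L^\infty(Q)}\le C\eps^{-1/3}.
\end{equation}
Put $\gamma_2:=\gamma-\gamma_1$. Since $\gamma_1(t)\in V_0$ and $\omega(t)\in V$ for a.e.\ $t$, we may integrate by parts in the term $(\omega\dx\gamma_1,\varphi)_H$. This gives
\begin{gather}
(\dt\bm\chi,\bm\varphi)_\X+(\dx\chi,\dx\varphi)_H+(\mu\chi+\omega\dx\gamma_2,\varphi)_H=(h,\varphi)_H+(\gamma_1,\dx(\omega\varphi))_H,\label{chi}\\
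\alpha_0\dt\gamma_2-\dx(D\dx\gamma_2+\omega\chi)=\gamma_1\dt\alpha_0.\label{g2}
\end{gather}
Test these equations with $\bm\chi$ and $\gamma_2$, and use $D\ge\nu^2$. By \eqref{coefbound} and \eqref{g1},
\begin{gather*}
|(\mu\chi,\chi)_H|\le C|\chi|_V|\chi|_H,\qquad|(\omega\chi,\dx\gamma_2)_H|\le C|\chi|_H|\dx\gamma_2|_H,\\
|(\gamma_1,\dx(\omega\chi))_H|\le C\eps^{-1/3}|\omega|_V|\chi|_V.
\end{gather*}
Young's inequality then yields
\begin{multline*}
\frac d{dt}\bigl(|\bm\chi|_\X^2+|\sqrt{\alpha_0}\gamma_2|_H^2\bigr)+|\dx\chi|_H^2+\nu^2|\dx\gamma_2|_H^2\\
\le C\bigl(|\bm\chi|_\X^2+|\sqrt{\alpha_0}\gamma_2|_H^2\bigr)+C\eps^{-2/3}\bigl(1+|\omega|_V^2\bigr).
\end{multline*}
By Gronwall's lemma and \eqref{coefbound}, the norms of $\chi$ and $\gamma_2$ in $L^\infty(0,T;H)\cap\sV$ are at most $C\eps^{-1/3}$. By \eqref{L6}, so are their norms in $L^6(Q)$.

Now apply Lemma \ref{trunc}. For \eqref{chi} we take $F_0=h-\mu\chi-\omega\dx\gamma_2+\gamma_1\dx\omega$ and $F_1=\omega\gamma_1$. For \eqref{g2} we take $F_0=\gamma_1\dt\alpha_0$ and $F_1=-\omega\chi$. In both cases $|F_0|_\sH+|F_1|_{L^6(Q)}\le C\eps^{-1/3}$. Together with \eqref{g1}, this proves \eqref{derbound}.

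For $\phi\in\sH$, the functions $\eps\mapsto(\eta,\phi)_\sH$ and $\eps\mapsto(\theta,\phi)_\sH$ are thus continuous on $[0,1]$ and differentiable on $(0,1)$, with derivatives bounded by $C\eps^{-1/3}|\phi|_{L^1(Q)}$. Cauchy's mean value theorem bounds their increments by $C|\eps^{2/3}-\tilde\eps^{2/3}|\,|\phi|_{L^1(Q)}$. Taking the supremum over $|\phi|_{L^1(Q)}\le1$ proves (I-A).\qed

\paragraph{Proof of (I-B).}
Comparison with a fixed admissible control shows that the minimizers of (OP)$_\eps$ are bounded in $\sY$, uniformly in $\eps$. For controls in a bounded set, (I-A) and \eqref{apriori} give $|\mathcal J_\eps(\fu)-\mathcal J_{\tilde\eps}(\fu)|\le C|\eps^{2/3}-\tilde\eps^{2/3}|$. Here we use that $\eta_\Gamma$ is the trace of $\eta$. Apply this inequality to a minimizer of each problem.\qed

\paragraph{Proof of (I-C).}
Constants may now depend on $R,\tau,s$. Fix $t\in[\tau,T]$, and equip $\Y$ with the inner product $(\mathcal A(t)\,\cdot,\cdot)_\Y$. Its norm $\|\cdot\|$ is equivalent to $|\cdot|_\Y$, uniformly in $t$. In this space the subdifferential of $\Phi_\eps$ is $B:=\mathcal A(t)^{-1}\partial\Phi_\eps$. Let $B^0$ be its minimal section, and let $S(\ell)$, $\ell\ge0$, be the semigroup generated by $-B$. Both $\Phi_\eps$ and $\|B^0\cdot\|$ are nonincreasing along trajectories. Moreover, by \cite[Th\'eor\`eme 3.2]{Bre},
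\begin{equation}\label{smooth}
\|B^0S(\ell)y\|\le\|B^0\bar y\|+\ell^{-1}\|y-\bar y\|\qquad\text{for }y\in D(\Phi_\eps),\ \bar y\in D(B),\ \ell>0.
\end{equation}
By \eqref{evol}, $w'+Bw\ni F$, where
\[
F(r):=\mathcal A(t)^{-1}\bigl(\ff(r)-\mathcal G(w(r))+(\mathcal A(t)-\mathcal A(r))w'(r)\bigr).
\]
The bounds on $\ff$ and \eqref{apriori} give $\int_{t-\ell}^t\|F\|\,dr\le C\ell$. The monotonicity of $B$ therefore implies
\begin{equation}\label{freeze}
\|w(t-\ell+r)-S(r)w(t-\ell)\|\le C\ell\qquad\text{for }0\le r\le\ell\le\tau.
\end{equation}
For $j\ge0$, define
\[
\ell_j:=2^{-j}\tau,\qquad y_j:=S(\ell_{j+1})w(t-\ell_j),\qquad\hat y_j:=S(\ell_{j+1})y_j=S(\ell_j)w(t-\ell_j).
\]
Since $B^00=0$, \eqref{smooth} gives $\|B^0y_0\|\le C$. Next take $\bar y=y_j$ in \eqref{smooth}. By \eqref{freeze},
\[
\|B^0y_{j+1}\|\le\|B^0y_j\|+\ell_{j+2}^{-1}\|w(t-\ell_{j+1})-y_j\|\le\|B^0y_j\|+C.
\]
Consequently
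\[
\|B^0\hat y_j\|\le C(1+j),\qquad\Phi_\eps(\hat y_j)\le C,\qquad\|\hat y_j-w(t)\|\le C2^{-j}.
\]
By Lemma \ref{H2}, the last component $\hat\theta_j$ of $\hat y_j$ satisfies $|\hat\theta_j|_{H^2(\Omega)}\le C(1+j)$, while $|\hat\theta_j-\theta(t)|_H\le C2^{-j}$. Interpolation gives
\[
|\hat\theta_{j+1}-\hat\theta_j|_{H^s(\Omega)}\le C(1+j)\,2^{-j(1-s/2)}.
\]
Summing over $j$, we obtain $|\theta(t)|_{H^s(\Omega)}\le C$.

For $s>3/2$, the embedding $H^s(\Omega)\subset C^1(\overline\Omega)$ is compact. Also, $\theta$ is bounded in $C^{1/2}([0,T];H)$ by \eqref{apriori}. The compactness assertion follows by interpolation and Ascoli's theorem.\qed

\section{Proof of Main Theorem \ref{M2}}

To identify $\xi^\circ$ we need strong convergence of $f_\eps'(\dx\theta_\eps)$. The delicate times are those with $\theta(t)\equiv0$, since \eqref{flux} then determines $\sigma(t)$ only up to a constant.

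\begin{lemma}\label{CH}
Let $0<\eps_n\to0$, and let $\ff_n\to\ff$ strongly in $\sY$. Put $w_n:=\mathcal S_{\eps_n}(\ff_n)$, $w:=\mathcal S_0(\ff)$ and $\varpi_n:=f_{\eps_n}'(\dx\theta_n)$. Then $w_n'\to w'$ in $\sY$. Along a subsequence, $\varpi_n$ converges a.e.\ in $Q$ to a function $\varpi\in\sV$ for which $w$ satisfies \eqref{flux} with $\eps=0$.
\end{lemma}
\begin{proof}
We have $w_n(T)\to w(T)$ uniformly and weakly in $\W\times V_0$, so $\liminf\mathcal E_{\eps_n}(w_n(T))\ge\mathcal E_0(w(T))$. Then \eqref{energy} gives $\limsup(\mathcal Aw_n',w_n')_\sY\le(\mathcal Aw',w')_\sY$. Hence $w_n'\to w'$ strongly.

It follows from \eqref{flux} that $\dx\sigma_n\to\alpha_0\dt\theta-\ff_2$ in $\sH$. Write $\sigma_n(t,x)=c_n(t)+Z_n(t,x)$, with $Z_n(t,0)=0$. Pass to a subsequence such that, for a.e.\ $t$, $Z_n(t)$ converges uniformly to a function $Z(t)$, and $\dx\theta_n(t)\to\dx\theta(t)$ in $H$ and a.e.\ in $\Omega$. Fix such a time and omit it from the notation. The sequence $c_n$ is bounded, and each of its cluster points $c$ satisfies
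\begin{equation}\label{cluster}
(c+Z-\nu^2\dx\theta)/\alpha(\eta)\in\Sgn(\dx\theta)\quad\text{a.e. in }\Omega.
\end{equation}

Suppose there are two cluster points $c_-<c_+$. Then \eqref{cluster} forces $\dx\theta=0$ and $|c_\pm+Z|\le\alpha(\eta)$ on $\overline\Omega$. Thus, for every $c\in(c_-,c_+)$, the continuous function $\rho_c:=(c+Z)/\alpha(\eta)$ satisfies $\max|\rho_c|<1$. Define $\xi_n^c(x)$ by
\[
\alpha(\eta_n)f_{\eps_n}'(\xi_n^c)+\nu^2\xi_n^c=c+Z_n.
\]
For large $n$, the quantity $|f_{\eps_n}'(\xi_n^c)|\le|c+Z_n|/\alpha(\eta_n)$ stays uniformly away from $1$. Since $\xi=\eps f_\eps'(\xi)(1-f_\eps'(\xi)^2)^{-1/2}$, we get $\xi_n^c=O(\eps_n)$. Therefore $f_{\eps_n}'(\xi_n^c)\to\rho_c$ uniformly, and
\[
\frac1{\eps_n}\int_\Omega\xi_n^c\,dx\ \longrightarrow\ I(c):=\int_\Omega\frac{\rho_c}{\sqrt{1-\rho_c^2}}\,dx.
\]
The left side is increasing in $c$. It vanishes at $c=c_n$, because $\xi_n^{c_n}=\dx\theta_n$ and $\theta_n\in V_0$. Each of the inequalities $c_n<c$ and $c_n>c$ holds for infinitely many $n$, so $I(c)=0$ for all $c\in(c_-,c_+)$. This is impossible, since $I$ is strictly increasing.

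Hence $c_n(t)$ converges for a.e.\ $t$, and $\varpi_n=(c_n+Z_n-\nu^2\dx\theta_n)/\alpha(\eta_n)$ converges a.e.\ in $Q$. The limit satisfies \eqref{flux} by \eqref{cluster}, and belongs to $\sV$ by \eqref{coefbound}.
\end{proof}

\paragraph{Step 1: approximation of $\fu^\circ$.}
Let $\mathscr B$ be a closed ball in $\sY$ centered at $\fu^\circ$, such that $\fu^\circ$ minimizes $\mathcal J_0$ on $\Uad\cap\mathscr B$. Take $\eps_n\in(0,1)$ with $\eps_n\to0$. By Proposition \ref{state}, the functional
\[
\widehat{\mathcal J}_n(\fu):=\mathcal J_{\eps_n}(\fu)+\tfrac12|\mathcal S_{\eps_n}(\sL\fu)-w^\circ|_\sY^2
\]
has a minimizer $\fu_n$ on $\Uad\cap\mathscr B$. Denote its state by $w_n$. Along a subsequence, $\fu_n$ converges weakly to some $\hat\fu\in\Uad\cap\mathscr B$. With $\hat w:=\mathcal S_0(\sL\hat\fu)$, we have
\begin{align*}
\mathcal J_0(\hat\fu)+\tfrac12|\hat w-w^\circ|_\sY^2&\le\liminf\widehat{\mathcal J}_n(\fu_n)\le\limsup\widehat{\mathcal J}_n(\fu_n)\\
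&\le\lim\widehat{\mathcal J}_n(\fu^\circ)=\mathcal J_0(\fu^\circ)\le\mathcal J_0(\hat\fu).
\end{align*}
So $\hat w=w^\circ$, and equality holds throughout. Since the sets $\partial\Phi_0(w^\circ(t))$ are convex, \eqref{evol} shows that $(\hat\fu+\fu^\circ)/2$ also has the state $w^\circ$. The control cost is strictly convex, so the minimality of $\fu^\circ$ forces $\hat\fu=\fu^\circ$. The chain of equalities now gives $(\sL\fu_n,\fu_n)_\sY\to(\sL\fu^\circ,\fu^\circ)_\sY$. Hence $\fu_n\to\fu^\circ$ strongly in $\sY$, and for large $n$ the control $\fu_n$ is a local minimizer of $\widehat{\mathcal J}_n$ on $\Uad$.

Let $\mu_n,\omega_n,A_n$ and $\mathcal P_n$ be associated with $w_n$ as in \eqref{coef}, and put
\[
\fg_n:=\sK(w_n-w_{\rm ad})+w_n-w^\circ,\qquad q_n=[\bm p_n,z_n]:=\mathcal P_n^*\fg_n.
\]
Then $\fg_n\to\fg^\circ$ in $\sY$. Lemma \ref{diff}, with $\kappa=0$, gives
\begin{equation}\label{VIn}
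\bigl(\sL(\fu_n+q_n),\fu-\fu_n\bigr)_\sY\ge0\qquad\text{for all }\fu\in\Uad.
\end{equation}

\paragraph{Step 2: uniform bounds.}
Apply Proposition \ref{linear} to \eqref{adj} and use \eqref{coefbound}. Then test the second equation of \eqref{adj} with $z_n$. We obtain
\begin{equation}\label{qbound}
|\dt\bm p_n|_{L^2(0,T;\X)}+|\bm p_n|_{L^\infty(0,T;\W)}+|z_n|_{L^\infty(0,T;H)}+|z_n|_{\sV_0}+\int_QA_n|\dx z_n|^2\le C.
\end{equation}
The equation for $z_n$ can be written as
\[
-\alpha_0\dt z_n-\dx\bigl((A_n+\nu^2)\dx z_n\bigr)=z_n\dt\alpha_0+p_n\dx\omega_n+\omega_n\dx p_n+\fg_{n,2}.
\]
By \eqref{coefbound} and \eqref{qbound}, the right side is bounded in $\sH$. Corollary \ref{L1} thus gives the decisive estimate
\begin{equation}\label{mbound}
|A_n\dx z_n|_{L^1(Q)}\le C.
\end{equation}

Fix $\fu_*\in\mathbb U_{\rm ad}$. In \eqref{VIn}, let $\fu$ equal $\fu_*$ on an arbitrary measurable set of times, and $\fu_n$ elsewhere. This gives $(\sL(\fu_n+q_n)(t),\fu_*-\fu_n(t))_\Y\ge0$ for a.e.\ $t$, whence
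\[
|\fu_n(t)|_\Y\le C(1+|q_n(t)|_\Y)\le C.
\]
So $\fu^\circ\in L^\infty(0,T;\Y)$. By Main Theorem \ref{M1} (I-C), $\dx\theta^\circ$ is continuous on $Q_*$, and
\begin{equation}\label{unif}
\dx\theta_n\to\dx\theta^\circ\quad\text{locally uniformly on }Q_*.
\end{equation}

\paragraph{Step 3: proof of (II-A).}
We pass to subsequences without relabeling. By Lemma \ref{CH}, $\varpi_n\to\varpi^\circ$ and $\omega_n\to\omega^\circ$ boundedly a.e., where $\varpi^\circ$ has the stated properties. Also, $\mu_n\to\mu^\circ$ in $\sH$.

By \eqref{qbound}, $q_n$ converges to some $q^\circ$, weakly or weakly-$*$ in the spaces appearing there, and $p_n\to p^\circ$ uniformly on $\overline Q$. In particular, $\bm p^\circ(T)=0$. By \eqref{adj} and \eqref{mbound}, $\dt(\alpha_0z_n)$ is bounded in $L^1(0,T;H^{-2}(\Omega))$, while $\alpha_0z_n$ is bounded in $\sV_0$. Therefore $z_n\to z^\circ$ strongly in $\sH$, by \cite[Corollary 4]{Sim}. Finally, \eqref{mbound} shows that $A_n\dx z_n$ converges weakly-$*$ in $C(\overline Q)^*$. We define $m^\circ$ as the restriction of the limit measure to $Q_*$.

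These convergences imply that $\omega_n\dx z_n\to\omega^\circ\dx z^\circ$ weakly in $\sH$, and that $\omega_np_n\to\omega^\circ p^\circ$ and $\mu_np_n\to\mu^\circ p^\circ$ strongly in $\sH$. Passing to the limit in \eqref{VIn} and \eqref{adj} gives \eqref{O1}--\eqref{O3}. The restriction to $Q_*$ has no effect in \eqref{O3}, since $\dx\psi=0$ at $t=0$ for $\psi\in\mathscr T$.

\paragraph{Step 4: proof of (II-B).}
By \eqref{unif}, each point of $Q_*\setminus\mathcal F$ has a neighborhood $O$ in $Q_*$ on which $|\dx\theta_n|\ge c>0$ for large $n$. By \eqref{feps}, $A_n\le C\eps_n^2/c^3$ on $O$. Hence $A_n\dx z_n\to0$ in $L^2(O)$, and $m^\circ$ vanishes on $O$.

Next, \eqref{feps} and \eqref{qbound} give
\[
\int_Q(1-\varpi_n^2)^{3/2}|\dx z_n|^2\le C\eps_n.
\]
So the weak limit $(1-|\varpi^\circ|^2)^{3/4}\dx z^\circ$ of $(1-\varpi_n^2)^{3/4}\dx z_n$ is zero. This proves \eqref{O4}.

Testing the second equation of \eqref{adj} with $\phi z_n$, we get
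\[
\frac12\int_Q(\phi'\alpha_0-\phi\,\dt\alpha_0)z_n^2+\int_Q\phi\,\bigl((A_n+\nu^2)\dx z_n+\omega_np_n\bigr)\dx z_n=\int_Q\phi\,\fg_{n,2}z_n.
\]
Drop the nonnegative term containing $A_n$. Then \eqref{O5} follows from the strong convergence of $z_n$ and $\omega_np_n$ and the weak lower semicontinuity of the norm.

\paragraph{Step 5: proof of (II-C).}
Fix a large $n$ and $\phi\in C_c^\infty(0,T)$. For small $|s|$, the map $\tau_s(t):=t+s\phi(t)$ is a diffeomorphism of $[0,T]$. The controls $\fu^s:=\fu_n\circ\tau_s^{-1}$ belong to $\Uad$, and they converge to $\fu_n$ in $\sY$ as $s\to0$. Put $w^s:=\mathcal S_{\eps_n}(\sL\fu^s)$ and $\tilde w^s:=w^s\circ\tau_s$. By \eqref{evol},
\[
\tilde w^s=\mathcal S_{\eps_n}(\sL\fu_n+s\fh^s),\qquad\fh^s:=\frac1s\Bigl(\mathcal A-\frac{\mathcal A\circ\tau_s}{\tau_s'}\Bigr)\dt\tilde w^s.
\]
By \eqref{apriori}, $\fh^s$ is bounded in $\sY$. So Proposition \ref{state} gives $\dt\tilde w^s\to w_n'$ weakly in $\sY$. The multipliers in front of $\dt\tilde w^s$ converge boundedly a.e., and therefore
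\[
\fh^s\to\fh:=\phi'\mathcal Aw_n'-\phi\,[0,0,\dt\alpha_0\,\dt\theta_n]\quad\text{weakly in }\sY.
\]
Now $(w^s-w_n)\circ\tau_s=(\tilde w^s-w_n)-(w_n\circ\tau_s-w_n)$. Lemma \ref{diff} thus yields
\[
(w^s-w_n)/s\to\mathcal P_n\fh-\phi w_n'\quad\text{in }\sY.
\]
Moreover, $(\sL\fu^s,\fu^s)_\sY=\int_0^T(1+s\phi')(\sL\fu_n,\fu_n)_\Y\,dt$. Hence $s\mapsto\widehat{\mathcal J}_n(\fu^s)$ is differentiable at its local minimum point $s=0$. Using $(\fg_n,\mathcal P_n\fh)_\sY=(q_n,\fh)_\sY$, we find
\[
\int_0^T\phi'\Bigl((q_n,\mathcal Aw_n')_\Y+\tfrac12(\sL\fu_n,\fu_n)_\Y\Bigr)dt=\int_0^T\phi\Bigl((\fg_n,w_n')_\Y+(z_n\dt\alpha_0,\dt\theta_n)_H\Bigr)dt.
\]
Every factor converges strongly in $\sY$ or $\sH$ as $n\to\infty$. The limit is \eqref{O6} in the sense of distributions, and the right side of \eqref{O6} is integrable.\qed

\paragraph{Proof of Corollary \ref{jump}.}
Use the test function $\phi(t)\psi(x)$ in \eqref{O3}, with $\phi\in C_c^\infty(0,T)$. The distributional derivative of $t\mapsto(\alpha_0z^\circ,\psi)_H$ is then the sum of an integrable function and the projection of the measure $\dx\psi\,m^\circ$ onto the time axis. So this function has bounded variation, and its jumps are given by \eqref{jumpeq}. The weak limits exist because $z^\circ\in L^\infty(0,T;H)$ and such functions $\psi$ are dense in $H$. The last assertion follows from \eqref{O4}, by taking $\psi$ supported outside the facets.\qed

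\section{Proof of Main Theorem \ref{M3}}

With the given data, $\bm\eta\equiv0$. The state-system reduces to $\dt\theta-\dx\sigma=v$ with $\sigma\in\dx\theta+\partial f_\eps(\dx\theta)$, and with zero initial and boundary values. We identify a control with its component $v$.

\paragraph{Proof of (III-A).}
Choose $\varpi\in C^\infty(\overline\Omega)$ with $|\varpi|\le1$, $\varpi=1$ on $[0,\frac13]$, and $\varpi=-1$ on $[\frac23,1]$. Put $v:=-\dx\varpi$. Then $\theta^0\equiv0$. For $\eps>0$, write $\xi:=\dx\theta^\eps$, so that
\begin{equation}\label{ex1}
\dt\theta^\eps=\dx\bigl(\xi+f_\eps'(\xi)-\varpi\bigr).
\end{equation}
By convexity, $(f_\eps'(\xi)-\varpi)\xi\ge f_\eps(\xi)-\eps-|\xi|\ge-\eps$. Testing \eqref{ex1} with $\theta^\eps$ therefore gives $|\xi|_\sH^2\le T\eps$.

Take $\rho\in C_c^\infty((0,\frac13)\cup(\frac23,1))$ with $0\le\rho\le1$, $\rho\not\equiv0$ and $\rho(x)=\rho(1-x)$. Put $\psi(x):=\int_0^x\varpi\rho$, which belongs to $V_0$, and put $\zeta:=\varpi\xi$. Recall that $f_\eps'$ is odd and that $|\varpi|=1$ on $\spt\rho$. Testing \eqref{ex1} with $(T-t)\psi$, and integrating by parts in $x$, we obtain the two identities
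\[
\int_Q\theta^\eps\psi=\int_Q(T-t)\rho\,\bigl(1-f_\eps'(\zeta)-\zeta\bigr),\qquad-\int_Q(T-t)\theta^\eps\dx^2\psi=\int_Q(T-t)\rho\,\zeta.
\]
Thus, with $\Theta:=\psi-2(T-t)\dx^2\psi$,
\[
(\theta^\eps,\Theta)_\sH=\int_Q(T-t)\rho\,\bigl(1-f_\eps'(\zeta)+\zeta\bigr).
\]
For all real $\zeta$ and $0<\eps\le1$ we have
\[
1-f_\eps'(\zeta)+\zeta\ge\tfrac14\eps^{2/3}-\zeta^2.
\]
Indeed, this is clear for $\zeta\ge\eps^{2/3}$. For $\zeta\le0$, use $1-f_\eps'(\zeta)\ge1$ and $\zeta+\zeta^2\ge-\frac14$. For $0\le\zeta\le\eps^{2/3}$, use
\[
1-f_\eps'(\zeta)\ge\frac{1-f_\eps'(\zeta)^2}{2}=\frac{\eps^2}{2(\eps^2+\zeta^2)}\ge\frac{\eps^{2/3}}4.
\]
We conclude that $(\theta^\eps,\Theta)_\sH\ge\frac18T^2|\rho|_{L^1(\Omega)}\eps^{2/3}-T^2\eps$, which proves (III-A).\qed

\paragraph{Proof of (III-B).}
We first show that the control must pay for each instant at which the state is not at rest. Let $\theta$ solve (S)$_0$ with control $v$. By \eqref{energy}, $(v,\dt\theta)_\sH\ge|\dt\theta|_\sH^2$, so
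\[
|\dx\sigma|_\sH^2=|\dt\theta-v|_\sH^2\le|v|_\sH^2.
\]
If $\theta(t)\ne0$, then $\dx\theta(t)$ takes both signs. So $\sigma(t)$ takes values above $1$ and below $-1$, and $|\dx\sigma(t)|_H\ge2$. It follows that
\begin{equation}\label{pay}
4\,\mathrm{meas}\{t\in(0,T)\mid\theta(t)\ne0\}\le|v|_\sH^2.
\end{equation}

Put $Q_1:=(0,1)\times\Omega$, and let $\hat\theta$ be the solution on $Q_1$ for $v\equiv3$. It is not identically zero, since no $\varpi$ with $|\varpi|\le1$ satisfies $\dx\varpi=-3$ on $\Omega$. We can therefore choose $\vartheta\in C_c^\infty(Q_1)$ and then $T$ such that
\[
(\hat\theta,\vartheta)_{L^2(Q_1)}>\tfrac12|\hat\theta|_{L^2(Q_1)}^2+\tfrac92,\qquad T>1+\tfrac14|\vartheta|_{L^2(Q_1)}^2.
\]
Set $\theta_{\rm ad}(t):=\vartheta(t-T+1)$ for $t>T-1$, and $\theta_{\rm ad}(t):=0$ otherwise.

Let $v^\circ$ be a global minimizer, with state $\theta^\circ$. The control that equals $0$ before time $T-1$ and $3$ afterwards costs less than $\mathcal J_0(0)=\frac12|\vartheta|_{L^2(Q_1)}^2$. Hence $\theta^\circ\not\equiv0$ and $|v^\circ|_\sH^2\le|\vartheta|_{L^2(Q_1)}^2$. By \eqref{pay}, $\theta^\circ(t_1)=0$ for some $t_1\in(0,T-1)$.

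Replacing $v^\circ$ by $0$ on $(0,t_1)$ makes the state vanish there and leaves it unchanged afterwards. Since $\theta_{\rm ad}=0$ on $(0,t_1)$, optimality implies $\theta^\circ=0$ on $[0,t_1]$. Therefore
\[
t_0:=\max\{t\mid\theta^\circ=0\text{ on }[0,t]\}
\]
lies in $(0,T)$. Replacing $v^\circ$ by $0$ on $(0,t_0)$ does not change the state, so $v^\circ=0$ a.e.\ on $(0,t_0)$.

Now take any multipliers satisfying (II-A). By \eqref{O1}, $z^\circ=-v^\circ$, so $z^\circ(t_0-)=0$. The existence of the one-sided limits and formula \eqref{jumpeq} were derived from \eqref{O3} alone, and are thus available here. Suppose that $z^\circ(t_0+)=0$. Taking primitives is a compact map from $H$ to $C(\overline\Omega)$. Hence there is $\delta>0$ such that
\[
\varpi(t,x):=-\int_0^xv^\circ(t,y)\,dy
\]
satisfies $|\varpi|\le1$ for a.e.\ $t<t_0+\delta$. With this $\varpi$, the function $\theta\equiv0$ solves \eqref{flux} on $(0,t_0+\delta)$. By uniqueness, $\theta^\circ=0$ on $[0,t_0+\delta]$, which contradicts the definition of $t_0$.

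Hence $z^\circ(t_0+)\ne z^\circ(t_0-)$, and \eqref{jumpeq} gives $|m^\circ|(\{t_0\}\times\overline\Omega)>0$.\qed

\end{document}
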